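# A Feasibility Restoration Step that Converges with a Goldstein Line Search and Can Stall under Every Trust Region Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a quadratic programming step for nonlinear inequalities which minimizes a model of the sum of the violated constraints subject to the linearizations of the satisfied ones, and we ask how this step should be shortened.

Reducing the trust region radius is not enough. For every norm on $\mathbb R^n$, $n\ge4$, and every sufficient reduction parameter, there are four balls with a common interior point on which the method stalls from an open set of starting points, for all radii and all Hessian approximations obeying a given bound. In the $\ell_\infty$ norm on $\mathbb R^4$ it can stall under every acceptance test that keeps the violation at or below its initial value.

A Goldstein line search on the same subproblem is enough. For twice continuously differentiable constraints, bounded iterates and bounded positive semidefinite Hessian approximations, every accumulation point is an approximate KKT point of the restoration problem, and on consistent convex systems the violation tends to zero. For a fixed number $m$ of constraints and zero or uniformly positive definite matrices, a ratio test variant reaches stationarity $\epsilon$ in $O(\epsilon^{-2}(\log\log\epsilon^{-1})^m)$ iterations.

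**Keywords** nonlinear inequalities, feasibility restoration, SQP, trust region, line search, global convergence.

## 1 Introduction

We consider the problem of finding $x\in\mathbb R^n$ such that

$$c_i(x)\le 0,\qquad i=1,\dots,m. \tag{1.1}$$

Such systems arise in the restoration phase of filter methods [8], and progress is usually measured by $h(x)=\sum_i\max\{0,c_i(x)\}$. Let $\mathcal V(x)=\{i:c_i(x)>0\}$, and let $\mathcal V^\perp(x)$ be its complement. Chin [6] proposed to take, at each iterate $x$, a trust region SQP step for

$$P\ \left\{\begin{array}{ll}\underset{y}{\text{minimize}}&\sum_{i\in\mathcal V(x)}c_i(y)\\ \text{subject to}&c_i(y)\le0,\quad i\in\mathcal V^\perp(x),\end{array}\right.$$

and to accept it if $h$ decreases sufficiently. The subproblem is a smooth QP in $n$ variables, with no slacks and no activity tolerance. A trust region was preferred because line search methods can converge to non-stationary points, as shown by Powell [14] and by Byrd, Marazzi and Nocedal [4]; see also Wächter and Biegler [16]. The best rules for the radius and the Hessian approximation are left open in [6].

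This subproblem sees each kink of $h$ from one side only. It guards against violating a satisfied constraint, but it keeps rewarding the decrease of a violated constraint after that constraint has become satisfied. We ask whether such one-sided information suffices for global convergence, and whether it matters if a step is shortened by reducing the radius or by scaling the step. The answer reverses the usual comparison of the two strategies.

* A Goldstein line search is globally convergent for smooth constraints, bounded iterates and bounded positive semidefinite matrices (Theorem 1). With a ratio test, and zero or uniformly positive definite matrices, the iteration bound for fixed $m$ is $O(\epsilon^{-2}(\log\log\epsilon^{-1})^m)$ (Theorem 2).
* With bounded matrices and exact subproblem solutions, no radius rule is globally convergent, even on strictly feasible intersections of balls. This holds in every norm when $n\ge4$ (Theorem 3). For the $\ell_\infty$ norm it holds under every acceptance test that keeps $h(x_k)\le h(x_0)$ (Theorem 4).

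In particular, the convergence claim in [6, Theorem 2] fails at points where the constraint gradients are linearly independent.

The closest negative results concern models that ignore the kinks altogether. Apkarian, Noll and Ravanbod [2] give a trust region example for a particular update rule. Asl and Overton [3] show that the gradient method with an Armijo–Wolfe search can stall on a convex piecewise linear function, and we borrow their summation argument in Lemma 3. Karimireddy et al. [11] and Richtárik and Qian [15, Proposition 2.9] show that sign descent can conserve a linear function of the iterates, and Theorem 4 uses a one-sided form of that idea. These results do not cover the present step, which can move along a kink once it is on the satisfied side. The new ingredient is a configuration in which the nearly active constraints are never all satisfied at once.

Known convergent methods modify the subproblem. They treat nearly active constraints separately [7], bend the direction away from the boundary in the manner of Topkis and Veinott (see [12] for a recent $O(\epsilon^{-2})$ Fritz John bound), or minimize the full nonsmooth model of $h$. For the last approach, Cartis, Gould and Toint [5] prove an $O(\epsilon^{-2})$ bound for stationarity of $h$, which is a stronger property than the one used here. To our knowledge, neither convergence with the unmodified subproblem nor the separation between the two strategies has been established before.

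We write $g(x)=\sum_{i\in\mathcal V(x)}\nabla c_i(x)$, and call $x$ a *KKT point of $P$* if $y=x$ satisfies the KKT conditions of $P$. Unless stated otherwise, $\|\cdot\|$ is the $\ell_\infty$ norm. The dual norm is $\|\cdot\|_*$, and $\|W\|=\max_{\|d\|\le1}\|Wd\|_*$. Coordinates are written $x^{(j)}$.

## 2 Algorithmic Description

For a symmetric matrix $W$ and a radius $\rho>0$, the subproblem is

$$QP(x,W,\rho)\ \left\{\begin{array}{ll}\underset{d}{\text{minimize}}&g(x)^Td+\frac12d^TWd\\ \text{subject to}&c_i(x)+\nabla c_i(x)^Td\le0,\quad i\in\mathcal V^\perp(x),\\ &\|d\|\le\rho .\end{array}\right.$$

For a global solution $d$, put $\Delta l=-g(x)^Td$ and $\Delta q=\Delta l-\frac12d^TWd$. Since $d=0$ is feasible, $\Delta q\ge0$.

Let $\chi(x)$ be the value of $\Delta l$ for $QP(x,0,1)$ in the $\ell_\infty$ norm. Linear programming duality gives

$$\chi(x)=\min_{\mu\ge0}\Big\{\Big\|g(x)+\sum_{i\in\mathcal V^\perp(x)}\mu_i\nabla c_i(x)\Big\|_1+\sum_{i\in\mathcal V^\perp(x)}\mu_i|c_i(x)|\Big\}. \tag{2.1}$$

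Thus $\chi$ vanishes exactly at the KKT points of $P$, which include the solutions of (1.1). If the $c_i$ are convex and $\hat x$ solves (1.1), then $(\hat x-x)/\max\{1,\|\hat x-x\|\}$ is a feasible step, and

$$\chi(x)\ge h(x)/\max\{1,\|\hat x-x\|\}. \tag{2.2}$$

A *trust region run* is any sequence $x_{k+1}=x_k+d_k$ in which $d_k$ solves $QP(x_k,W_k,\rho_k)$ for some $W_k$ and $\rho_k$. It is a *$\sigma$-run*, where $\sigma\in(0,1)$, if also

$$h(x_k)-h(x_{k+1})\ge\sigma\Delta q_k\quad\text{for all }k.$$

The radii are unrestricted. They may be random, or chosen with complete knowledge of the problem.

With its subproblems solved globally, the algorithm of [6] generates $\sigma$-runs. It appends to the QP those linearized constraints which the current solution already satisfies, and leaves the objective unchanged. Hence its final step still solves $QP(x,W,\rho)$. Its auxiliary subproblem is called only if $\Delta q<0$, which does not occur.

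The alternative is to fix the radius and scale the step.

**Line Search Restoration Algorithm**

Choose $x_0$, constants $0<\sigma<\sigma'<1$, and one of the two rules below. Set $k:=0$.

**Step 1** Choose $W_k$ and solve $QP(x_k,W_k,1)$ for $d_k$. If $\Delta l_k=0$, STOP.

**Step 2** Use the chosen rule to find $\alpha_k\in(0,1]$ such that $\Delta h(\alpha):=h(x_k)-h(x_k+\alpha d_k)$ satisfies

$$\Delta h(\alpha_k)\ge\sigma\alpha_k\Delta l_k. \tag{2.3}$$

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$ and $k:=k+1$. Go to Step 1.

**Rule G** (Goldstein [10]). Take $\alpha_k=1$ if it satisfies (2.3). Otherwise take any $\alpha_k$ satisfying (2.3) and $\Delta h(\alpha_k)\le\sigma'\alpha_k\Delta l_k$.

**Rule R** (ratio test). Put $s_i=-\nabla c_i(x_k)^Td_k$, $\vartheta=(1-\sigma)\Delta l_k/(4m)$ and

$$\bar\alpha=\min\Big(\{1\}\cup\Big\{\frac{c_i(x_k)}{s_i-\vartheta}:\ i\in\mathcal V(x_k),\ s_i\ge2\vartheta\Big\}\Big).$$

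Take the first of $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ that satisfies (2.3).

Searching along a trust region step is an established device [13], as is allowing a ratio test to overshoot [9]. Their purpose here is to ensure that a short step carries some violated constraint past its boundary, by a margin proportional to the step.

## 3 Global Convergence

We analyze the line search algorithm under the following conditions.

**Standard Assumptions**

(**A1**) The points $x_k$ and $x_k+d_k$ lie in a compact convex set $\mathcal S$.

(**A2**) The $c_i$ are twice continuously differentiable near $\mathcal S$.

(**A3**) The $W_k$ are positive semidefinite, and $\|W_k\|\le M$ for some $M\ge1$.

**Remark** There is then a constant $K\ge1$ such that, for all $i$ and all $x,y\in\mathcal S$,

$$\|\nabla c_i(x)\|_1\le K,\qquad |c_i(y)-c_i(x)-\nabla c_i(x)^T(y-x)|\le K\|y-x\|^2 .$$

Scaling a solution of $QP(x_k,0,1)$ by $\min\{1,\chi(x_k)/M\}$ shows that

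$$\Delta l_k\ge\Delta q_k\ge\tfrac12\chi(x_k)\min\{1,\chi(x_k)/M\}. \tag{3.1}$$

The first lemma isolates what the two rules have in common. Let $\kappa=(1-\sigma')/(2m)$ for Rule G and $\kappa=(1-\sigma)/(4m)$ for Rule R. Call iteration $k$ *long* if

$$\alpha_k\ge\min\{1,\ \kappa\Delta l_k/(K\|d_k\|^2)\}.$$

**Lemma 1** *Under the standard assumptions both rules are well defined. If iteration $k$ is not long, there is a crossing index $i_k\in\mathcal V(x_k)$ with*

$$c_{i_k}(x_k)+\alpha_k\nabla c_{i_k}(x_k)^Td_k\le-\kappa\alpha_k\Delta l_k. \tag{3.2}$$

*Under Rule R it can be chosen so that, in addition,*

$$c_{i_k}(x_k)\ge\kappa\alpha_k\Delta l_k. \tag{3.3}$$

**Proof** Let $\omega(\alpha)=\sum_{i\in\mathcal V(x_k)}\max\{0,\alpha s_i-c_i(x_k)\}$. For $\alpha\in[0,1]$ the linearizations of the satisfied constraints are nonpositive at $\alpha d_k$. The total violation of the linearized system is therefore $h(x_k)-\alpha\Delta l_k+\omega(\alpha)$, and

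$$|\Delta h(\alpha)-\alpha\Delta l_k+\omega(\alpha)|\le mK\alpha^2\|d_k\|^2. \tag{3.4}$$

Consider Rule G. Since $\omega$ vanishes near $0$, we have $\Delta h(\alpha)/(\alpha\Delta l_k)\to1$ as $\alpha\to0$. An admissible step exists by continuity. If $\alpha_k<1$, then (3.4) gives

$$\omega(\alpha_k)+mK\alpha_k^2\|d_k\|^2\ge2m\kappa\alpha_k\Delta l_k .$$

If the iteration is not long, the second term on the left is less than $m\kappa\alpha_k\Delta l_k$. Some term of $\omega(\alpha_k)$ then exceeds $\kappa\alpha_k\Delta l_k$, which gives (3.2).

Consider Rule R, where $\vartheta=\kappa\Delta l_k$. For $\alpha\le\bar\alpha$ each term of $\omega(\alpha)$ is at most $2\vartheta\alpha$, so $\omega(\alpha)\le\frac12(1-\sigma)\alpha\Delta l_k$. By (3.4), such an $\alpha$ satisfies (2.3) whenever $\alpha\le2\kappa\Delta l_k/(K\|d_k\|^2)$. Hence the iteration is long if $\bar\alpha=1$ or if any halving occurs. Otherwise $c_i(x_k)=\alpha_k(s_i-\vartheta)$ for some $i\in\mathcal V(x_k)$ with $s_i\ge2\vartheta$. This index satisfies (3.2) and (3.3). *q.e.d*

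Fix $\varepsilon\in(0,1]$. Call iteration $k$ *$\varepsilon$-regular* if $\Delta l_k\ge\varepsilon\max\{\varepsilon,\|d_k\|\}$, and put $u_k=\alpha_k\Delta l_k/\varepsilon^2$. At such an iteration,

$$\alpha_k\le u_k,\qquad\|x_{k+1}-x_k\|\le\varepsilon u_k,\qquad h(x_k)-h(x_{k+1})\ge\sigma\varepsilon^2u_k. \tag{3.5}$$

Let $\delta=\kappa/(16K)$. A *slow stretch* is a finite or infinite set of consecutive $\varepsilon$-regular iterations with $\sum u_k\le\delta$. The next lemma shows that, in a slow stretch, a margin gained at first order is lost only through second order terms.

**Lemma 2** *Under the standard assumptions, a slow stretch contains no long iteration. If $k<l$ belong to it and $i_k=i_l$, then*

$$\sum_{k<j<l}u_j^2>4\delta u_k. \tag{3.6}$$

**Proof** A long $\varepsilon$-regular iteration has $u_k\ge\min\{1,\kappa/K\}>\delta$, which proves the first claim. Let $i=i_k$. From (3.2) and (3.5),

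$$c_i(x_{k+1})\le-\kappa\varepsilon^2u_k+K\varepsilon^2u_k^2\le-\tfrac12\kappa\varepsilon^2u_k .$$

Since $c_i(x_l)>0$, there is a first $l'\in(k+1,l]$ with $c_i(x_{l'})>0$. For $k<j<l'$ the linearization of $c_i$ is a constraint of the QP, so

$$c_i(x_{j+1})\le(1-\alpha_j)c_i(x_j)+K\varepsilon^2u_j^2. \tag{3.7}$$

The product of the factors $1-\alpha_j$ is at least $1-\delta\ge\frac12$. Therefore

$$0<c_i(x_{l'})\le-\tfrac14\kappa\varepsilon^2u_k+K\varepsilon^2\sum_{k<j<l'}u_j^2,$$

and (3.6) follows. *q.e.d*

We can now prove global convergence.

**Theorem 1** *Let the standard assumptions hold, with either rule. Then the algorithm stops at a KKT point of $P$, or every accumulation point $x^\infty$ is the limit of a subsequence along which $\chi(x_k)\to0$. Moreover:*

*(a) $x^\infty$ is a KKT point of $P$ if the constraints with $c_i(x^\infty)=0$ are all affine, or satisfy the Mangasarian–Fromovitz condition;*

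*(b) if the $c_i$ are convex and (1.1) has a solution, then the algorithm stops at a solution or $h(x_k)\to0$.*

**Proof** The statement on stopping follows from (3.1). Suppose that the sequence is infinite and the main claim fails at $x^\infty$. By (3.1), there are $r>0$ and $\varepsilon\in(0,1]$ such that $\Delta l_k\ge\varepsilon$ for all large $k$ with $\|x_k-x^\infty\|\le r$. These iterations are $\varepsilon$-regular.

By (2.3), $\sum u_k<\infty$. Choose a large $k_0$ with

$$\|x_{k_0}-x^\infty\|\le r/2,\qquad \sum_{k\ge k_0}u_k\le\min\{\delta,r/2\}.$$

By (3.5) and induction, all later iterates stay within $r$ of $x^\infty$. Thus $\{k\ge k_0\}$ is a slow stretch.

Since $u_k>0$ and $u_k\to0$, infinitely many $k\ge k_0$ satisfy $u_k\ge u_j$ for all $j>k$. For such a $k$ we have $\sum_{j>k}u_j^2\le\delta u_k$, so by Lemma 2 the index $i_k$ never occurs again. This is impossible with $m$ constraints, and the main claim follows.

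For (a), let $\mathcal E=\{i:c_i(x^\infty)=0\}$ and take minimizers $\mu^k$ in (2.1) along the subsequence. The multipliers of constraints with $c_i(x^\infty)<0$ tend to zero. Setting $\mu_i^k=1$ for $i\in\mathcal E\cap\mathcal V(x_k)$, we obtain

$$\sum_{i\in\mathcal V(x^\infty)}\nabla c_i(x_k)+\sum_{i\in\mathcal E}\mu_i^k\nabla c_i(x_k)\to0,\qquad\mu^k\ge0 .$$

This is the approximate KKT condition of [1], and it holds without any constraint qualification. Under the Mangasarian–Fromovitz condition the $\mu^k$ are bounded. In the affine case the second sum lies in a fixed finitely generated cone, which is closed. In either case the KKT conditions hold in the limit.

Part (b) follows from (2.2) and the monotonicity of $h(x_k)$. *q.e.d*

Inequality (3.3) makes this argument quantitative.

**Theorem 2** *Let the standard assumptions hold, with Rule R. Suppose that $W_k=0$ for all $k$, or that $d^TW_kd\ge\nu\|d\|^2$ for all $k$ and $d$, where $\nu\in(0,1]$. Then an iterate with $\chi(x_k)\le\epsilon$ is found within*

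$$O\big(\epsilon^{-2}(\log\log\epsilon^{-1})^m\big)$$

*iterations as $\epsilon\to0$. The constant depends only on $m,K,M,\nu,\sigma$ and $h(x_0)$.*

**Proof** Suppose that $\chi(x_k)>\epsilon$, where $\epsilon\le1$. If $W_k=0$, the iteration is $\varepsilon$-regular with $\varepsilon=\epsilon$. In the definite case, optimality of $d_k$ gives $\Delta l_k\ge d_k^TW_kd_k\ge\nu\|d_k\|^2$, and (3.1) gives $\Delta l_k\ge\epsilon^2/(2M)$. The iteration is then $\varepsilon$-regular with $\varepsilon=\epsilon\sqrt{\nu/(2M)}$.

Put $C=K/(\kappa\varepsilon)$ and $\Lambda=\log_2\log_2(2+2C)$, and define

$$N_0=1,\qquad N_r=N_{r-1}\lceil4+\Lambda+2\log_2N_{r-1}\rceil .$$

We claim that a slow stretch of $N_r$ iterations has more than $r$ distinct crossing indices. This is clear for $r=0$. Assume it for $r-1$, and suppose that a slow stretch of length $N_r$ has at most $r$ indices. Cut it into $J=N_r/N$ blocks of length $N=N_{r-1}$. Each block contains all $r$ indices.

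Let $a_j$ be the largest $u_k$ in block $j$. For $j<J$, the corresponding index recurs in block $j+1$, so (3.6) gives

$$4\delta a_j<\delta a_j+\min\{\delta a_{j+1},\,Na_{j+1}^2\}.$$

In terms of $z_j=Na_j/(3\delta)$, this reads

$$z_{j+1}>\max\{3z_j,\sqrt{z_j}\}. \tag{3.8}$$

If $k$ lies in block 2, constraint $i_k$ was satisfied at an earlier iterate of the stretch. Hence $c_{i_k}(x_k)\le K\varepsilon\sum_{j<k}u_j$, where the sum is over the stretch. By (3.3), $u_k\le C\sum_{j<k}u_j$. It follows that

$$a_2\le(1+C)^NNa_1\le(2+2C)^Na_1,$$

and (3.8) yields $z_2>z_1/z_2\ge(2+2C)^{-N}$.

Let $J_1=\lceil\Lambda+\log_2N\rceil$. Taking $J_1$ square roots in (3.8) gives $z_{2+J_1}>\frac12$. At least $1+\log_2N$ blocks remain, so $z_J>N$. But $a_J\le\delta$ implies $z_J\le N/3$. This contradiction proves the claim.

No slow stretch therefore has length $N_m$. By (3.5), any $N_m$ consecutive $\varepsilon$-regular iterations reduce $h$ by more than $\sigma\delta\varepsilon^2$. The number of iterations is thus at most $N_m(1+h(x_0)/(\sigma\delta\varepsilon^2))$, and $N_m=O(\Lambda^m)$ for fixed $m$. *q.e.d*

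**Remark** Plain halving cannot replace the two rules. Take

$$c_1=x^{(1)},\qquad c_2=\tfrac14(x^{(2)}-3x^{(1)}),\qquad W_k=0,\qquad\sigma=\tfrac12,\qquad x_0=(\tfrac13,2).$$

While both constraints are violated, $d_k=(-1,-1)$ and $\Delta l_k=\frac12$, and (2.3) holds exactly when $\alpha\le\frac43x_k^{(1)}$. Halving from $1$ gives $\alpha_k=4^{-k-1}$ and $x_k^{(1)}=4^{-k}/3$. The limit $(0,\frac53)$ is not a KKT point of $P$.

The algorithm of [6], with its radius reset to $1$, produces the same sequence. Its supplementary assumption holds here, since $\Delta l=\rho/2$ for every $\rho$. The gap is in the proof of [6, Lemma 4], where the appended linearized constraints are taken to vanish at the QP solution. They can be negative and of order $\rho$.

## 4 Failure of Global Convergence with Trust Regions

The last example depends on a particular sequence of radii. We now show that with curved constraints every sequence of radii can fail. In this section the constraints are numbered $0,\dots,p$ and describe balls through the origin:

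$$c_i(x)=b_i^Tx+\|x\|_2^2,\qquad i=0,\dots,p. \tag{4.1}$$

The $b_i$ will be linearly independent, so the system is strictly feasible. Given $\lambda\in(0,1)^p$ and $V\subseteq\{1,\dots,p\}$, put

$$L=c_0+\sum_{i=1}^p\lambda_ic_i,\qquad\ell=b_0+\sum_{i=1}^p\lambda_ib_i,\qquad g_V=b_0+\sum_{i\in V}b_i .$$

With $\bar\lambda=\max_i\lambda_i$, we have

$$L(x)\le h(x)\ \text{ for all }x,\qquad L(x)\le\bar\lambda h(x)\ \text{ if }c_0(x)\le0. \tag{4.2}$$

Let $\mathcal T$ be the open set on which at least one of $c_1,\dots,c_p$ is positive.

**Lemma 3** *Let $\|\cdot\|$ be any norm, let $\sigma\in(0,1)$, and let $b_0,\dots,b_p$ be linearly independent. Suppose that for every nonempty $V\subseteq\{1,\dots,p\}$:*

*(T1) there is $i\in V$ such that $b_i^Td>0$ for every minimizer $d$ of $g_V^Td$ over the unit ball;*

*(T2) there is $s$ with $\|s\|\le1$, $b_j^Ts\le0$ for $j\in\{1,\dots,p\}\setminus V$, and $-\sigma g_V^Ts>\|\ell\|_*$.*

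*Then for all $M>0$ and $\theta\in(0,1)$ there is an open set $U$, with $0$ in its closure, such that every $\sigma$-run from $U$ with $\|W_k\|\le M$ has $h(x_k)>\theta h(x_0)>0$ for all $k$. Every such infinite run converges to a point where the $\nabla c_i$ are linearly independent.*

**Proof** We may assume $\theta\ge\bar\lambda$. By linear independence, we may perturb each $s$ in (T2) so that the inequalities $b_j^Ts\le0$ become strict. Choose $\beta$ and $\gamma$ with

$$\|\ell\|_*<\beta<\sigma\gamma<-\sigma g_V^Ts\quad\text{for every }V\text{ and its }s.$$

Take $r>0$ so small that, on the ball $\|x\|\le r$, the function $L$ is $\beta$-Lipschitz and the gradients are independent. After reducing $r$, the following two properties hold whenever $x\in\mathcal T$, $c_0(x)>0$, $\|x\|\le r$, $\|W\|\le M$ and $d$ solves $QP(x,W,\rho)$:

(i) $\Delta q\ge\gamma\min\{\rho,r\}$;

(ii) if $\rho\le r$, then $x+d\in\mathcal T$.

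Indeed, let $V=\mathcal V(x)\setminus\{0\}$. Property (i) follows by comparison with the feasible step $\min\{\rho,r\}s$. In particular $d\ne0$.

For (ii), if a linearized constraint $j$ is active at $d$, then $c_j(x+d)=\|d\|_2^2>0$. Otherwise the optimality conditions say that $d/\rho$ minimizes $z\mapsto(g(x)+Wd)^Tz$ over the unit ball. The vector $g(x)+Wd$ tends to $g_V$ uniformly as $r\to0$. By compactness and (T1), $\nabla c_i(x)^Td>0$ for some $i\in V$ when $r$ is small. Convexity then gives $c_i(x+d)>0$.

Define $D=(h-L)/(\sigma\gamma-\beta)\ge0$ and

$$U=\Big\{x\in\mathcal T:\ \|x\|+D(x)+\frac{h(x)}{\sigma\gamma}<r,\quad L(x)-\beta D(x)>\theta h(x)\Big\}.$$

Choose $v$ with $b_0^Tv=1$ and $b_i^Tv=\eta>0$ for $i\ge1$. Then $h(tv)=(1+p\eta)t+o(t)$ and $L(tv)\ge t$. If $\eta$ is small, $tv\in U$ for all small $t>0$.

Let $x_0\in U$ and $S_k=\sum_{j<k}\rho_j$. We prove by induction that $x_k\in\mathcal T$ and $S_k\le D(x_0)$. These hypotheses imply $\|x_k\|<r$ and

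$$L(x_k)\ge L(x_0)-\beta D(x_0)>\theta h(x_0)\ge\bar\lambda h(x_k), \tag{4.3}$$

so $c_0(x_k)>0$ by (4.2). Property (i) gives $\sigma\gamma\min\{\rho_k,r\}\le h(x_0)<\sigma\gamma r$. Hence $\rho_k\le h(x_0)/(\sigma\gamma)<r$ and $\|x_{k+1}\|<r$, and (ii) gives $x_{k+1}\in\mathcal T$. Summing the reductions,

$$\sigma\gamma S_{k+1}\le h(x_0)-h(x_{k+1})\le h(x_0)-L(x_{k+1})\le h(x_0)-L(x_0)+\beta S_{k+1}.$$

Thus $S_{k+1}\le D(x_0)$, which completes the induction. The run has finite length, and the bound on $h(x_k)$ follows from (4.2) and (4.3). *q.e.d*

It remains to find vectors satisfying (T1) and (T2).

**Theorem 3** *Let $\sigma\in(0,1)$. In each of the following cases there is a strictly feasible system (4.1) for which the conclusions of Lemma 3 hold:*

*(a) three constraints in $\mathbb R^3$, with the $\ell_\infty$ norm;*

*(b) four constraints in $\mathbb R^n$, $n\ge4$, with any prescribed norm.*

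*The limits of the runs in question are infeasible and are not KKT points of $P$.*

**Proof** The last statement follows from (2.2).

(a) Let $0<\tau<\sigma/2$, $\lambda=(\frac34,\frac12)$ and

$$b_1=(1,1,-\tau),\qquad b_2=(1,-1,-\tau),\qquad b_0=\tfrac14(-5,-1,9\tau).$$

Then $\ell=(0,0,\tau)$ and the $b_i$ are independent. The table lists the unique minimizer $d$ in (T1) and a vector $s$ for (T2).

| $V$ | $4g_V$ | $d$ | (T1) | $s$ |
|---|---|---|---|---|
| $\{1\}$ | $(-1,3,5\tau)$ | $(1,-1,-1)$ | $b_1^Td=\tau$ | $(-1,-1,0)$ |
| $\{2\}$ | $(-1,-5,5\tau)$ | $(1,1,-1)$ | $b_2^Td=\tau$ | $(-1,1,0)$ |
| $\{1,2\}$ | $(3,-1,\tau)$ | $(-1,1,-1)$ | $b_1^Td=\tau$ | $(-1,-1,0)$ |

In each row $-g_V^Ts\ge\frac12$, and $b_j^Ts=0$ for $j\in\{1,2\}\setminus V$.

(b) Write $u\triangleright v$ if $v^Td>0$ for every maximizer $d$ of $u^Td$ over the unit ball. Condition (T1) asks that $-g_V\triangleright b_i$ for some $i\in V$. By compactness the relation is open in $(u,v)$. It is unchanged by positive scaling of either vector, or by changing the signs of both.

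Let $\phi$ be the restriction of $\|\cdot\|_*$ to a two-dimensional subspace $E$. The maximizers above are the subgradients of $\|\cdot\|_*$ at $u$. Hence, if $u,v\in E$ and $\phi$ is differentiable at $u$, then $u\triangleright v$ means $\phi'(u)v>0$.

Points of differentiability are dense in the unit circle of $\phi$. Join one of them to its negative through finitely many such points, in steps of $\phi$-length less than $1$. The derivative must change at some step. This gives unit vectors $u,v$ with $\phi(u-v)<1$ and $\phi'(u)\ne\phi'(v)$.

Now $\phi'(u)v\ge1-\phi(u-v)>0$, and likewise $\phi'(v)u>0$. The two derivatives have dual norm one and are neither equal nor opposite, so they are independent. Choose a point of differentiability $w$ with $\phi'(u)w<0<\phi'(v)w$. Since $u$ and $v$ span $E$, the functional $\phi'(w)$ is nonzero on one of them. Replacing $(u,v,w)$ by $(v,u,-w)$ if necessary, we obtain

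$$u\triangleright v,\qquad v\triangleright u,\qquad v\triangleright w,\qquad -u\triangleright w,\qquad(w\triangleright u\ \text{ or }\ w\triangleright v).$$

Put $b_1=u$, $b_2=w/R$ and $b_3=Rv$. For large $R$,

$$b_1\triangleright b_3,\qquad b_3\triangleright b_1,\qquad(b_2\triangleright b_1\ \text{ or }\ b_2\triangleright b_3),$$

$$b_1+b_2\triangleright b_3,\qquad b_1+b_3\triangleright b_2,\qquad b_2+b_3\triangleright b_1 .$$

Let $\lambda=(1-t,1-t^2,1-t^2)$ and, for the moment, $b_0=-\sum\lambda_ib_i$. Then

$$-g_V=\sum_{j\in\{1,2,3\}\setminus V}b_j-t(b_1+tb_2+tb_3).$$

For small $t>0$, the six relations above give (T1) for the six proper nonempty subsets. The relation $-b_1\triangleright b_2$ gives it for $V=\{1,2,3\}$.

Perturb $b_1,b_2,b_3$ slightly to make them independent, keeping $b_0=-\sum\lambda_ib_i$. Condition (T1) persists. For each $V$, choose $i\in V$ and a unit vector $s$ with $b_i^Ts<0$ and $b_j^Ts=0$ for $j\in\{1,2,3\}\setminus\{i\}$. Then $g_V^Ts=(1-\lambda_i)b_i^Ts<0$. Finally, add to $b_0$ a sufficiently small vector $\ell$ outside the span of $b_1,b_2,b_3$. The four vectors are now independent, and (T1) and (T2) both hold. *q.e.d*

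In Theorem 3 the example depends on $\sigma$, so one might hope to avoid the failure with a more permissive acceptance test. For the $\ell_\infty$ norm used in [6], the obstruction can lie in the steps themselves.

**Theorem 4** *Let $M\ge0$ and $0<\tau\le10^{-5}/(1+M)$. Consider (4.1) in $\mathbb R^4$ with the $\ell_\infty$ norm and*

$$b_1=(6,-4,0,-1),\qquad b_2=(1,4,-1,1),\qquad b_3=(6,4,0,0),$$

$$b_0=\ell-0.97b_1-0.99b_2-0.99b_3,\qquad\ell=(0,0,\tau,\tau).$$

*This system is strictly feasible, and the open set*

$$U=\{x\in\mathcal T:\ h(x)<\tau^2,\ \ 0.99\,h(x)<\ell^Tx\}$$

*has $0$ in its closure. Along every trust region run from $U$ with $\|W_k\|\le M$ and $h(x_k)\le h(x_0)$ for all $k$, the quantity $\ell^Tx_k$ is nondecreasing and $h(x_k)>0.99\,h(x_0)$.*

**Proof** Here $\lambda=(0.97,0.99,0.99)$. The vectors $b_1,b_2,b_3$ are independent and orthogonal to $(2,-3,14,24)$, while $b_0$ is not orthogonal to it. Hence all four are independent. If $b_0^Tv=1$ and $b_i^Tv=10^{-3}$ for $i\ge1$, then $tv\in U$ for small $t>0$.

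Since $h(x)\ge L(x)=\ell^Tx+3.95\|x\|_2^2$, every iterate has $\|x_k\|_2\le\tau$. Consequently $\|W_kd_k\|_1\le2M\tau$.

We prove by induction that $x_k\in\mathcal T$ and that $\ell^Tx_j$ is nondecreasing for $j\le k$. These hypotheses give

$$h(x_k)\ge L(x_k)\ge\ell^Tx_0>0.99\,h(x_0)\ge0.99\,h(x_k),$$

which includes the asserted bound. By (4.2), $c_0(x_k)>0$. We now drop the index $k$ and put $V=\mathcal V(x)\setminus\{0\}\ne\emptyset$.

*Optimality conditions.* Set $\mu_i=1$ for the violated constraints, and let $\mu_i\ge0$ be the QP multipliers of the others. With $y=\sum_{i=0}^3\mu_i\nabla c_i(x)+Wd$, the step $d$ minimizes $z\mapsto y^Tz$ over the box. Thus

$$d^{(j)}=-\rho\,\mathrm{sign}\,y^{(j)}\quad\text{whenever }y^{(j)}\ne0 .$$

An active linearized constraint has $\nabla c_i(x)^Td=-c_i(x)\ge0$. Therefore $\rho\|y\|_1=-y^Td\le-(g(x)+Wd)^Td$, and

$$\|y\|_1\le\sum_{i=0}^3\|\nabla c_i(x)\|_1+2M\tau<46 .$$

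Put $\xi_i=\mu_i-\lambda_i$ and $\bar\mu=\mu_1+\mu_2+\mu_3$. Then $y=\sum_{i=1}^3\xi_ib_i+e$, where $e=\ell+2(1+\bar\mu)x+Wd$ and $\|e\|\le(3+2\bar\mu)10^{-5}$. In coordinates,

$$\begin{aligned}y^{(1)}&=6\mu_1+\mu_2+6\mu_3-12.75+e^{(1)},&\qquad y^{(3)}&=-\xi_2+e^{(3)},\\ y^{(2)}&=4(\xi_2-\xi_1+\xi_3)+e^{(2)},&\qquad y^{(4)}&=\xi_2-\xi_1+e^{(4)}.\end{aligned}$$

From $y^{(1)}<46$ we get $\bar\mu<59$, and hence $\|e\|<0.002$.

Each of $\nabla c_1(x),\nabla c_2(x),\nabla c_3(x)$ has a positive entry that exceeds the sum of the moduli of its other entries. It follows that

$$\mathrm{sign}\,\nabla c_i(x)^Td=-\mathrm{sign}\,y^{(1)}\ \ (i=1,3),\qquad\mathrm{sign}\,\nabla c_2(x)^Td=-\mathrm{sign}\,y^{(2)}, \tag{4.4}$$

whenever the coordinate of $y$ concerned is nonzero.

*The function $\ell^Tx$ does not decrease.* Suppose that $y^{(3)}\ge0$ and $y^{(4)}\ge0$. Then $\xi_2<0.002$ and $\xi_1<\xi_2+0.002$. Hence $\mu_1,\mu_2<1$, so $V=\{3\}$ and $\xi_3=0.01$. Also

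$$\mu_2=0.99+\xi_2>0.99-0.97-0.002>0,$$

so the second linearized constraint is active and $\nabla c_2(x)^Td\ge0$. But $y^{(2)}>4(-0.002+0.01)-0.002>0$, which contradicts (4.4).

Therefore $d^{(3)}=\rho$ or $d^{(4)}=\rho$. In either case $d\ne0$ and $\ell^Td\ge0$.

*The new point lies in $\mathcal T$.* If a linearized constraint $j$ is active, then $c_j(x+d)=\|d\|_2^2>0$. Otherwise $(\mu_1,\mu_2,\mu_3)$ is the indicator vector of $V$, and there are two cases.

* If $V=\{2\}$ or $V=\{1,2,3\}$, then $y^{(2)}=-0.04+e^{(2)}<0$.
* Every other $V$ contains $1$ or $3$, and has $y^{(1)}\le-0.75+e^{(1)}<0$.

In both cases (4.4) gives an index $i\in V$ with $\nabla c_i(x)^Td>0$, and then $c_i(x+d)>0$. This completes the induction. *q.e.d*

For the systems of Theorems 3 and 4, the function $h$ has bounded level sets, so (A1) is automatic. By Theorem 1(b), the line search algorithm with matrices satisfying (A3) drives $h$ to zero on these systems from every starting point.

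## 5 Conclusion

For this subproblem, the two ways of shortening a step are not interchangeable, and (3.7) shows why. To first order, a scaled step uses up at most the fraction $\alpha$ of the slack in a satisfied constraint. A trust region step can use up all of any slack comparable to its radius, after which curvature makes the constraint violated again. The line search therefore retains the constraints it has repaired, while the trust region method can exchange them indefinitely.

The negative results concern exact QP steps, bounded matrices, and a partition determined by the signs of $c_i(x_k)$. They do not cover second order corrections, S$\ell_1$QP methods, or the restoration phase of [8], which partitions the linearized constraints. The positive results concern KKT points of $P$. Such a point need not be stationary for $h$, since its multipliers may exceed one, although for convex constraints an infeasible KKT point certifies by (2.2) that (1.1) has no solution. The bound in Theorem 2 grows at least exponentially with $m$, and we do not know whether this growth or the iterated logarithm is necessary.

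## References

[1] R. Andreani, G. Haeser and J.M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, **60**, (2011), pp. 627–641.

[2] P. Apkarian, D. Noll and L. Ravanbod, *Nonsmooth trust-region algorithm with applications to robust stability of uncertain systems*, arXiv:1504.00648, (2015).

[3] A. Asl and M.L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optimization Methods and Software, **35**, (2020), pp. 223–242.

[4] R.H. Byrd, M. Marazzi and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Mathematical Programming, **99**, (2004), pp. 127–148.

[5] C. Cartis, N.I.M. Gould and Ph.L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM Journal on Optimization, **21**, (2011), pp. 1721–1739.

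[6] C.M. Chin, *On the global convergence of a trust region method for solving nonlinear constraints infeasibility problem*, Numerical Optimization Report, University of Malaya, (2003, revised 2004).

[7] T.F. Coleman and A.R. Conn, *Nonlinear programming via an exact penalty function: global analysis*, Mathematical Programming, **24**, (1982), pp. 137–161.

[8] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Mathematical Programming, **91**, (2002), pp. 239–269.

[9] P.E. Gill, W. Murray, M.A. Saunders and M.H. Wright, *A practical anti-cycling procedure for linearly constrained optimization*, Mathematical Programming, **45**, (1989), pp. 437–474.

[10] A.A. Goldstein, *On steepest descent*, SIAM Journal on Control, **3**, (1965), pp. 147–151.

[11] S.P. Karimireddy, Q. Rebjock, S.U. Stich and M. Jaggi, *Error feedback fixes SignSGD and other gradient compression schemes*, Proceedings of the 36th International Conference on Machine Learning, (2019).

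[12] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, arXiv:2610.38842, (2026).

[13] J. Nocedal and Y. Yuan, *Combining trust region and line search techniques*, in Advances in Nonlinear Programming, Kluwer, (1998), pp. 153–175.

[14] M.J.D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, (1970), pp. 87–114.

[15] P. Richtárik and X. Qian, *Broximal gradient descent in general norms: convergence without Fejér monotonicity*, arXiv:2611.24645, (2026).

[16] A. Wächter and L.T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Mathematical Programming, **88**(3), (2000).
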